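# Is the Model Always Better? An Instance-by-Instance Comparison of Online SyncMBQ and Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based Q-learning often outperforms ordinary Q-learning in experiments, but worst-case bounds cannot say which is better on a given problem. We compare the two on each discounted Markov decision process separately. Suppose that Q-learning, started optimistically, reaches expected $\ell_\infty$ error $\epsilon$ after $k$ transitions. Its step sizes and averaging weights may be tuned to the true process. We prove that the online model-based algorithm SyncMBQ, without tuning, then has mean error at most $3\epsilon$ in every entry after $k+\tilde O((1-\gamma)^{-3}/d_{\min})$ transitions, where $d_{\min}$ is the smallest sampling probability. No assumption on action gaps, ties or noise is needed. Some delay is unavoidable: on certain processes, ordinary Q-learning needs fewer samples than SyncMBQ by a factor $\tilde\Omega((1-\gamma)^{-1/2})$.

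## I. Introduction

A learner that observes a transition can use it once to adjust a value table, or keep it in a model and plan with it repeatedly. Q-learning [1] does the first. Lim, Lee and Lee [2] studied a counterpart that does the second. Their synchronous model-based Q-learning (SyncMBQ) performs one Bellman update with the empirical model after each transition.

Those authors asked how much the model improves Q-learning. In their experiments SyncMBQ wins at every step size tried. Their theorem is a worst-case bound of order $H^4/(d_{\min}\epsilon^2)$, where $H=1/(1-\gamma)$. Even an optimal worst-case bound would leave the question raised by the experiments open: *is the model at least as good on every problem, however Q-learning is tuned?*

This paper answers that question in the sampling model of [2]. The contributions are as follows.

1. We construct a single estimate from the transition counts by planning *without replacement*. In every entry and at every sample size, its mean error is at most twice that of any optimistically initialized Q-learning scheme (Theorem 1). The schemes include arbitrary step sizes, iterate averaging, minibatches and target tables.
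2. SyncMBQ satisfies the same comparison up to a remainder of order $H^2/(kd_{\min})$ (Theorem 2). This order is optimal (Theorem 4(b)).
3. Our main result removes the remainder. SyncMBQ matches every scheme up to a factor of three after a delay of $\tilde O(H^3/d_{\min})$ transitions (Theorem 3). The delay is uniform over transition kernels and rewards, and polylogarithmic in the accuracy.
4. The model is not always better. Ordinary Q-learning can save a factor $\tilde\Omega(\sqrt H)$ in samples, and the delay must be $\tilde\Omega(H^2/d_{\min})$ (Theorem 4(a)).

**Related works on model-free Q-learning:** The worst-case horizon dependence of synchronous Q-learning with standard step sizes is $H^4$ [3]. Variance reduction lowers it to $H^3$ [4], [5]. Khamaru et al. [6] proved local lower bounds and matched them after a burn-in that depends on the action gap or on a Lipschitz condition. Averaged Q-learning is asymptotically efficient under a similar condition [7]. These results do not cover arbitrary schedules on arbitrary processes, where the bias caused by the maximum can dominate the error.

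**Related works on model-based Q-learning:** Worst-case comparisons of the two approaches go back to Kearns and Singh [8]. Planning in the empirical model is minimax optimal [9], [10], and is now known to be so up to constants at every accuracy under nonadaptive sampling [11]. Tu and Recht [12] gave asymptotic comparisons for linear quadratic control.

The closest work is that of Grünewälder and Obermayer [13]. They applied Rao–Blackwell theory to the evaluation of a fixed policy. The empirical model is then the best unbiased estimator for acyclic processes, but is biased when there are cycles; see also [14]. We use their conditioning idea, together with the upward bias of a sample optimum [15]. To our knowledge, no earlier comparison covers optimal control on every process at finite sample sizes.

## II. Preliminaries

### A. Markov decision process

Consider a finite Markov decision process (MDP) with state-action pairs $\mathcal X=\mathcal S\times\mathcal A$, kernel $\mathcal P$, rewards $|\mathcal R(s,a,s')|\le1$ and discount $\gamma\in(0,1)$. Policies are stationary and deterministic. We write $Q^*$ for the optimal Q-function, $V^*(s)=\max_aQ^*(s,a)$, and $\pi^*$ for a fixed optimal policy.

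As in [2], the transitions $(x_j,r_j,s_j')$ are i.i.d., with $x_j\sim d$, $s_j'\sim\mathcal P(\cdot\mid x_j)$ and $r_j=\mathcal R(x_j,s_j')$. We assume $d_{\min}=\min_xd(x)>0$. The sequence $\sigma=(x_1,x_2,\dots)$ is called the *schedule*. The number of visits to $x$ by time $j$ is $N_j(x)$.

### B. Overview of Q-learning

At time $j$, Q-learning moves the entry $x_j$ of its table toward the target

$$Y_j=r_j+\gamma\max_a q_{j-1}(s_j',a).$$

We allow a larger class. A **Q-learning scheme** produces tables

$$q_j(x)=w_{j,0}(x)\,q_0(x)+\sum_{1\le i\le j:\ x_i=x}w_{j,i}(x)\,Y_i,\qquad j\le k,\tag{1}$$

where the weights in each entry are nonnegative and sum to one. They may depend arbitrarily on $k$, on the schedule and on the true MDP. They may not depend on the observed rewards or next states.

Ordinary Q-learning has this form for any step sizes in $[0,1]$ that depend on the time, the pair and the visit counts. For iterate averaging, take $q_k$ to be the average. For minibatches or target tables, take $q_j$, $j<k$, to be the table that forms the next target. Experience replay, double Q-learning and variance reduction are not covered.

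A scheme is **optimistic** if $q_0\equiv H$.

**Remark 1.** Some convention on $q_0$ is necessary, since a scheme that starts at $Q^*$ and never moves has no error. Any guarantee valid for all initial tables in $[-H,H]^{\mathcal X}$ applies to the optimistic start. For another start, our bounds hold after adding to its error the distance between its run and the optimistic run.

### C. Action-replay process

Watkins and Dayan [1] viewed Q-learning as a game played with recorded transitions. Following them, we call $(r_j,s_j')$ a *card* of the pair $x_j$.

Fix a policy $\pi$. At position $(x,j)$, a player draws an index $i$ with probability $w_{j,i}(x)$. If $i=0$, the player receives $q_0(x)$ and stops. Otherwise the player receives $r_i$ and moves to $((s_i',\pi(s_i')),\,i-1)$. Payments are discounted by $\gamma$ per move. Induction on (1) shows that $q_k(x)$ is at least the expected payoff from $(x,k)$.

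Time decreases at every move, so no card is read twice.

## III. Synchronous Model-Based Q-Learning versus Q-Learning

We recall SyncMBQ, introduce an estimate that lies below every optimistic scheme, and then measure the distance between the two.

### A. Model-based approach

The *deck* $\mathcal D_j$ consists of the unordered cards of each pair up to time $j$. It holds exactly the counts and rewards of the empirical model. The empirical Bellman operator is

$$(\hat T_jQ)(x)=\frac1{N_j(x)}\sum_{i\le j:\ x_i=x}\Big(r_i+\gamma\max_aQ(s_i',a)\Big),$$

with value zero if $N_j(x)=0$.

> **Algorithm 1: SyncMBQ [2].** Choose $\alpha\in(0,1]$, $m\ge0$ and $Q_0=\dots=Q_m\in[-H,H]^{\mathcal X}$. For $j=1,2,\dots$, add transition $j$ to the model. If $j>m$, set $Q_j=(1-\alpha)Q_{j-1}+\alpha\hat T_jQ_{j-1}$.

Whenever we state a bound for $Q_k$, we assume $m\le k/2$. All tables in this paper have entries in $[-H,H]$.

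For a deck $\mathcal D$ with a card at every pair, let $\hat Q^\pi(\mathcal D)$ be the Q-function of $\pi$ in the empirical model, and let $\hat Q(\mathcal D)=\max_\pi\hat Q^\pi(\mathcal D)$. These are the values of a walk that draws cards *with* replacement.

### B. Action-replay perspective on the model

Define the corresponding values without replacement. Put $U^\pi(\mathcal D)(x)=H$ if $x$ has no cards. If it has $N\ge1$ cards, put

$$U^\pi(\mathcal D)(x)=\frac1N\sum_{i=1}^N\Big(r_i+\gamma\,U^\pi(\mathcal D-i)(s_i',\pi(s_i'))\Big),\tag{2}$$

where $\mathcal D-i$ is the deck with card $i$ removed. Let $U(\mathcal D)(x)=\max_\pi U^\pi(\mathcal D)(x)$.

**Lemma 1.** For every optimistic scheme and every $K\ge k$,

$$\mathbb E[q_k\mid\sigma,\mathcal D_K]\ge U(\mathcal D_K),\qquad \mathbb E[U^{\pi^*}(\mathcal D_K)\mid\sigma]\ge Q^*.$$

The weights affect which position is read next. Given the deck, however, every unread position of a pair holds a uniformly random remaining card. This is why one lower bound serves all schemes.

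**Theorem 1.** For every MDP, optimistic scheme, $k$ and $x$,

$$\mathbb E\,|U(\mathcal D_k)(x)-Q^*(x)|\le2\,\mathbb E\,(q_k(x)-Q^*(x))_+ .$$

The inequality also holds conditionally on the schedule.

Both proofs are in Appendix II. We do not claim that $U$ can be computed efficiently.

### C. The effect of a single card

**Lemma 2.** If every pair has at least $n\ge4H$ cards, then $\|U(\mathcal D)-\hat Q(\mathcal D)\|_\infty\le6H^2/n$.

**Lemma 3.** If every pair has at least $2H$ cards, then for each pair $y$,

$$\sum_{\text{cards }i\text{ of }y}\|\hat Q(\mathcal D-i)-\hat Q(\mathcal D)\|_\infty\le6H.$$

Lemma 2 bounds the effect of reading a card again. Lemma 3 bounds how far the empirical solution moves while SyncMBQ tracks it. They and the results below are proved in Appendix IV.

### D. Sample complexity of Algorithm 1

**Theorem 2.** For every MDP, optimistic scheme, $k\ge2$ and $x$,

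$$\mathbb E|Q_k(x)-Q^*(x)|\le2\,\mathbb E|q_k(x)-Q^*(x)|+\frac{78H^2}{\alpha kd_{\min}}+2H|\mathcal X|e^{-kd_{\min}/24}.$$

On a process with little noise, the remainder can far exceed the error of Q-learning. The main theorem has no remainder.

**Theorem 3.** There is an absolute constant $C$ with the following property. Let $\epsilon\in(0,H]$, and put

$$\ell=\ln\frac{1000H|\mathcal X|}{\epsilon},\qquad k_0=\frac{CH^3\ell^3}{\alpha^2d_{\min}}.$$

Suppose that, on a given MDP, some optimistic scheme satisfies $\mathbb E\|(q_k-Q^*)_+\|_\infty\le\epsilon$. Then on that MDP,

$$\max_x\mathbb E|Q_{k'}(x)-Q^*(x)|\le3\epsilon\qquad\text{for every }k'\ge k+k_0 .$$

The proof first shows that the success of any scheme forces the noise at $Q^*$ to be small. It then bounds the effect of replacement by that noise. Only upward deviations are controlled by the hypothesis, so large downward deviations are handled as nonnegative costs.

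**Corollary 1.** Under the hypothesis of Theorem 3, take $\delta\in(0,1)$ and run $\lceil18\ln(|\mathcal X|/\delta)\rceil$ independent copies of Algorithm 1 with $\alpha=1$. Give each at least

$$k+\tilde O\!\left(\frac{\min\{H^2/\epsilon,\ H^3\}}{d_{\min}}\right)$$

transitions. With probability at least $1-\delta$, their entrywise median is within $9\epsilon$ of $Q^*$ in $\ell_\infty$.

Thus every instance-dependent bound on the expected error of an optimistic scheme transfers to the model-based algorithm. The algorithm need not know which scheme achieves it. Table I places these results among earlier comparisons.

| Reference | Problem | Scope | Sample sizes |
|---|---|---|---|
| [2], [3], [8]–[11] | control | worst case | finite |
| [6], [7] | control | each instance, with a gap or Lipschitz condition | asymptotic or after burn-in |
| [13] | policy evaluation | each acyclic instance | finite |
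| Theorems 1 and 2 | control | every instance | all |
| Theorem 3 | control | every instance, no remainder | after a uniform delay |

*Table I. Results that bear on the comparison of model-based and model-free estimates.*

## IV. Examples

The next result shows that neither the remainder nor the delay can be dropped.

**Theorem 4.** There are absolute constants $c,C>0$ such that the following hold for $H\ge C$ and $\alpha=1$.

(a) For each integer $n\in[CH\ln H,\,H^2]$, there is a single-action MDP with $H^{O(1)}$ states and uniform $d$ with these properties. At time $k=n/d_{\min}$, ordinary Q-learning with two successive step sizes satisfies

$$\mathbb E\|q_k-Q^*\|_\infty\le\frac{C\ln H}{\sqrt n}$$

from every initial table in $[-H,H]^{\mathcal X}$. For all $k\le k'\le H^2/d_{\min}$, SyncMBQ satisfies

$$\max_x\mathbb E|Q_{k'}(x)-Q^*(x)|\ge\frac{cH}{k'd_{\min}} .$$

(b) For each integer $n\ge CH$, there are an MDP with $n^{O(1)}$ states, a distribution $d$, an optimistic scheme and a pair $x$ such that, at $k=n/d_{\min}$,

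$$\mathbb E|q_k(x)-Q^*(x)|\le CH\big(n^{-2}+e^{-n/(2H)}\big),\qquad \mathbb E|Q_k(x)-Q^*(x)|\ge \frac{cH^2}{n}.$$

In (a), take $n\asymp H\ln H$. Q-learning reaches accuracy $\epsilon\asymp\sqrt{(\ln H)/H}$. The error of SyncMBQ remains above $3\epsilon$ until it has used $\Omega(\sqrt H/\ln^{3/2}H)$ times as many samples. Taking $n$ to be a small multiple of $H^2/\ln^2H$ shows that the delay in Theorem 3 must be $\tilde\Omega(H^2/d_{\min})$.

The cause is that a walk in the empirical model stays longest in states whose self-loops were oversampled. In the example, those states also have overestimated rewards. The resulting bias accumulates over the horizon, while independent fluctuations average out.

## V. Conclusion

After a delay that is uniform over kernels and rewards, the empirical model is as accurate as the best-tuned Q-learning scheme, up to a constant factor. Before that time it can be polynomially worse. Both facts come from the difference between reading recorded transitions with and without replacement. The optimal delay lies between $H^2/d_{\min}$ and $H^3/d_{\min}$, up to logarithms, and we have not determined its exponent. Single-trajectory data also remain open, because the cards are no longer exchangeable given the schedule.

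## Appendix I. Notations

We write $u_+=\max(u,0)$ and $u_-=\max(-u,0)$. Vector inequalities are entrywise. The symbols $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors in $H$, $|\mathcal X|$ and $1/\epsilon$. When a policy $\pi$ is fixed, $x_i'=(s_i',\pi(s_i'))$ is the pair that follows card $i$.

## Appendix II. Derivation of the Comparison

### A. Proof of Lemma 1

Fix $\pi$, and condition on $\sigma$ and $\mathcal D_K$. The cards of each pair are then assigned to its visiting times by a uniform permutation, independently across pairs.

Run the game of Section II-C. At position $(x,j)$, all times already read exceed $j$. The next index depends only on the history of the game and on the player's own randomness. Hence, if the player continues, the next card is uniform among the unread cards of $x$. If no such card remains, the player must stop.

Stopping pays $H$, which is at least any value of $U^\pi$. By induction on the size of the unread deck $\mathcal D'$ and (2), the conditional expected payoff is at least $U^\pi(\mathcal D')(x)$. Thus $\mathbb E[q_k(x)\mid\sigma,\mathcal D_K]\ge U^\pi(\mathcal D_K)(x)$. Maximizing over $\pi$ gives the first claim.

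Given only $\sigma$, the cards of each pair are i.i.d. A walk without replacement under $\pi^*$ is therefore a true trajectory until it reaches a pair with no cards left. It then receives $H$, which is at least the true continuation value. This gives the second claim. ∎

### B. Proof of Theorem 1

Condition on $\sigma$ and put $Z=U(\mathcal D_k)(x)-Q^*(x)$. Lemma 1 gives $\mathbb EZ\ge0$. With Jensen's inequality, it also gives $\mathbb EZ_+\le\mathbb E(q_k(x)-Q^*(x))_+$. Finally, $\mathbb E|Z|=2\mathbb EZ_+-\mathbb EZ$. ∎

## Appendix III. Technical Lemmas

### A. Removing one card

Fix $\pi$, a deck $\mathcal D$ with a card at every pair, and a pair $y$ with $N\ge2H$ cards. In the empirical model, let $T\ge0$ be the first time at $y$, and define

$$h(x)=\mathbb E_x\gamma^T,\qquad F^\circ(x)=\mathbb E_x\sum_{t<T}\gamma^tr_t.$$

Neither depends on the cards of $y$. For those cards put

$$g_i=1-\gamma h(x_i')\in[1/H,1],\qquad R_i=r_i+\gamma F^\circ(x_i'),\qquad G=\sum_ig_i\ge2.$$

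Since $|F^\circ|\le H(1-h)$, we have

$$|R_i|\le Hg_i.\tag{3}$$

Write $F=\hat Q^\pi(\mathcal D)$ and $F_{-i}=\hat Q^\pi(\mathcal D-i)$. Define

$$\delta_i=r_i+\gamma F(x_i')-F(y),\qquad \xi(\mathcal D,y)=\frac1N\sum_i\big(r_i+\gamma F_{-i}(x_i')\big)-F(y).$$

**Lemma 4.** There are weights $0\le\omega_i\le g_i/G$ such that $\xi(\mathcal D,y)=\frac1N\sum_i\omega_i\delta_i$.

*Proof.* We have $F=F^\circ+hF(y)$, and likewise for $F_{-i}$. Hence $\delta_i=R_i-g_iF(y)$, and the Bellman equation at $y$ reads $\sum_i\delta_i=0$. The same equation without card $i$ gives $F_{-i}(y)-F(y)=-\delta_i/(G-g_i)$. Therefore

$$N\xi=-\sum_i\frac{1-g_i}{G-g_i}\delta_i=\sum_i\Big(\frac1G-\frac{1-g_i}{G-g_i}\Big)\delta_i=\sum_i\frac{g_i}{G}\cdot\frac{G-1}{G-g_i}\,\delta_i.\qquad∎$$

Suppose now that every pair has at least $n\ge4H$ cards, and let $L\le n/2$. Let $(y_t,\mathcal D^t)$ be the current pair and remaining deck of the walk without replacement under $\pi$, started at $(x,\mathcal D)$. Unroll (2) and the definition of $\xi$ for $L$ steps. The rewards cancel, which leaves

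$$|U^\pi(\mathcal D)(x)-\hat Q^\pi(\mathcal D)(x)|\le\sum_{t<L}\gamma^t\,\mathbb E_{\rm walk}|\xi(\mathcal D^t,y_t)|+2H\gamma^L.\tag{4}$$

### B. Bounding the noise by the error of Q-learning

For the rest of this appendix, fix a schedule and a time $K$. Expectations are conditional on the schedule. Write $\mathcal D=\mathcal D_K$, $N_y=N_K(y)$ and $n=\min_yN_y$. Take $\epsilon$ and $\ell$ from Theorem 3, and assume that an integer $L$ satisfies

$$L\ge H\ell,\qquad n\ge L^2,\qquad\beta:=\sqrt{L/n}\le1/100.\tag{5}$$

For a card of $y$, let $\zeta_i=r_i+\gamma V^*(s_i')-Q^*(y)$. These variables are independent and centered. A bar denotes an average over the cards of a pair. Define

$$b=\epsilon+\mathbb E\max_y(\bar\zeta_y)_+,\qquad\tau_y=6N_yb,\qquad\lambda_y=\beta\tau_y,$$

$$v_i=\zeta_i+(|\zeta_i|-\lambda_y)_+,\qquad\Gamma=\max_y(\bar v_y)_+ .$$

Note that

$$v_i\ge\max(\zeta_i,-\lambda_y),\qquad|\zeta_i|\le\lambda_y+v_i-\zeta_i.\tag{6}$$

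The first bound below is of the type studied in [17].

**Lemma 5.** For a card of $y$, $\ \mathbb E\dfrac{\zeta^2}{|\zeta|+\tau_y}\le6b$. Moreover, $\mathbb E\Gamma\le14b/\beta$.

*Proof.* Let $S$ be the Euclidean norm of the $N_y$ variables $\zeta_i$, and let $S_{-i}$ be the norm without $\zeta_i$. Khintchine's inequality [16] states that $\|u\|_2\le\sqrt2\,\mathbb E|\sum_i\pm u_i|$ for independent fair signs. With symmetrization, it gives

$$\mathbb ES\le2\sqrt2\,\mathbb E\Big|\sum_i\zeta_i\Big|=4\sqrt2\,N_y\,\mathbb E(\bar\zeta_y)_+\le\tau_y .$$

Also $S\ge\sum_i\zeta_i^2/(|\zeta_i|+S_{-i})$, with $0/0=0$. By independence and Jensen's inequality in $S_{-i}$, we get $\tau_y\ge N_y\,\mathbb E[\zeta^2/(|\zeta|+\tau_y)]$. This is the first claim.

If $|\zeta|\ge\lambda_y$, then $|\zeta|/(|\zeta|+\tau_y)\ge\beta/2$. Hence $\mathbb Ev=\mathbb E(|\zeta|-\lambda_y)_+\le12b/\beta$.

Put $u=(v-\mathbb Ev)/2$. Both $u$ and $\zeta-u$ are centered, nondecreasing functions of $\zeta$. For convex $\Phi$ with right derivative $\Phi'$, Chebyshev's association inequality gives

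$$\mathbb E\Phi(\zeta)\ge\mathbb E\Phi(u)+\mathbb E[\Phi'(u)(\zeta-u)]\ge\mathbb E\Phi(u).$$

Applying this to one card at a time yields $\mathbb E\max_y(\bar v_y-\mathbb E\bar v_y)_+\le2b$. The second claim follows. ∎

Put $X=\|(U(\mathcal D)-Q^*)_+\|_\infty$ and $\bar\epsilon=\epsilon+\mathbb EX$.

**Lemma 6.** $b\le17\ell\bar\epsilon$.

*Proof.* Let $\phi_y$ be the conditional expectation of $X$ given the cards of $y$.

*Step 1: $\phi_y$ controls $\bar\zeta_y$.* Run the walk without replacement from $y$ under $\pi^*$. Supply every other pair with unlimited independent cards, and pay $Q^*(y)$ on reaching $y$ with no cards left. These changes can only lower the value.

The return minus $Q^*(y)$ is now the discounted sum of the $\zeta_i$ that are read. Cards of other pairs contribute zero in expectation. In this proof, define $g_i=1-\gamma h(x_i')$ and $G=\sum_ig_i$ using the *true* MDP under $\pi^*$. Order the cards of $y$ by independent uniform labels in $[0,1]$. Each earlier card $j$ multiplies the expected discount of card $i$ by $1-g_j$. Thus

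$$\phi_y\ge\sum_ip_i\zeta_i,\qquad p_i=\int_0^1\prod_{j\ne i}(1-tg_j)\,dt.$$

Let $\Pi(t)=\prod_j(1-tg_j)$ and $p=\int_0^1\Pi$. Since $1-tg\ge(1-t)^g$, we have $p\ge1/(G+1)\ge1/(2N_y)$. Integration by parts gives

$$\sum_i(p_i-p)=-\int_0^1t\,\Pi'(t)\,dt\le p.$$

Also $0\le p_i-p\le\int_0^\infty te^{-t(G-1)}dt=(G-1)^{-2}$. Since $G\ge N_y/H\ge5$, we can write $p_i=p(1+\eta_i)$ with $\sum_i\eta_i\le1$ and $0\le\eta_i\le2H/N_y$.

If $\bar\zeta_y>0$, then (6) gives $\sum_i\eta_i(\zeta_i)_-\le\lambda_y+2H\Gamma$. Consequently

$$(\bar\zeta_y)_+\le2\phi_y+6\beta b+2H\Gamma/n.$$

Take the maximum over $y$ and then the expectation. By Lemma 5 and $H/n\le\beta^2$, we get $b\le\epsilon+2\mathbb E\max_y\phi_y+34\beta b$. Hence

$$b\le2\epsilon+4\,\mathbb E\max_y\phi_y.\tag{7}$$

*Step 2: bounding $\max_y\phi_y$.* Assume $\mathbb EX>0$, since otherwise every $\phi_y$ vanishes. The events $A_y=\{\phi_y>4\bar\epsilon\}$ are independent. Let $I$ count those that occur, and put

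$$\Sigma=\sum_y\mathbb E[\phi_y\mathbf 1_{A_y}]=\mathbb E[XI].$$

Then $\ln\mathbb Ee^I\le2\mathbb EI\le\Sigma/(2\bar\epsilon)$. Apply Jensen's inequality under the density $X/\mathbb EX$, which is at most $2H/\mathbb EX$:

$$\Sigma\le\mathbb EX\Big(\ln\frac{2H}{\mathbb EX}+\ln\mathbb Ee^I\Big)\le\ell\bar\epsilon+\frac\Sigma2.$$

The last step uses $u\ln(2H/u)\le u\ln(2H/\epsilon)+\epsilon$. Therefore $\mathbb E\max_y\phi_y\le4\bar\epsilon+\Sigma\le4\ell\bar\epsilon$, and (7) completes the proof. ∎

### C. A relative bound on the effect of replacement

**Lemma 7.** There is a random variable $Z\ge0$ with $\mathbb EZ\le664H\beta b+2He^{-\ell}$ such that, simultaneously for all $\pi$ and $x$,

$$|U^\pi(\mathcal D)(x)-\hat Q^\pi(\mathcal D)(x)|\le Z-12\beta^2\big(\hat Q^\pi(\mathcal D)(x)-Q^*(x)\big).$$

*Proof.* Put $M=2\Gamma+12L\beta b$. Since $L\beta^2\le1$, Lemma 5 gives $\mathbb EM\le40b/\beta$.

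*Step 1: a nonnegative cost.* Let $\mathcal D'$ be any deck obtained by removing at most $L$ cards. Use primes for its counts and averages. By (6), $\bar\zeta_y'\le\bar v_y'\le M$ for every $y$.

Fix $\pi$. Let $\Delta_i=V^*(s_i')-Q^*(x_i')\ge0$, and give card $i$ of $y$ the cost $c_i=M-\bar\zeta_y'+\gamma\Delta_i\ge0$. Define

$$J=HM-\big(\hat Q^\pi(\mathcal D')-Q^*\big).$$

In the notation of Lemma 4 for the deck $\mathcal D'$,

$$\delta_i=(\zeta_i-\bar\zeta_y')-\big[c_i+\gamma J(x_i')-J(y)\big].\tag{8}$$

Averaging (8) at each pair shows that $J$ is the discounted value of the costs $c_i$. In particular, $J\ge0$.

*Step 2: one step of the walk.* Split $J$ at the first visit to $y$. The bracket in (8) becomes $f_i-g_iJ(y)$, where $f_i\ge c_i$ and $\sum_if_i=GJ(y)$. The weights of Lemma 4 satisfy $\omega_i\le1/G$ and $\sum_i\omega_i\le1$. Hence

$$\Big|\sum_i\omega_i\big(f_i-g_iJ(y)\big)\Big|\le J(y).$$

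We also have $N_y'(M-\bar\zeta_y')\le GJ(y)$. Together with (6) and $G\le N_y'$, this gives

$$\sum_i\omega_i|\zeta_i|\le\lambda_y+J(y),\qquad|\bar\zeta_y'|\le M+J(y).$$

Since $N_y'\ge N_y/2$, Lemma 4 yields

$$|\xi(\mathcal D',y)|\le\frac{\lambda_y+M+3J(y)}{N_y'}\le12\beta b+\frac{2M}n+\frac6nJ(y).\tag{9}$$

*Step 3: summing along the walk.* Let $J_t$ and $\xi_t$ be the values of $J$ and $\xi$ at $(\mathcal D^t,y_t)$. The next $\zeta_i$ has conditional mean at most $M$. The definition of $\xi$ therefore gives

$$\gamma\,\mathbb E_{\rm walk}[J_{t+1}\mid\text{past}]\le J_t+|\xi_t|.$$

Let $\Sigma$ be the sum in (4). Then $\gamma^t\mathbb E_{\rm walk}J_t\le J_0+\Sigma$ for $t<L$. Summing (9) gives

$$\Sigma\le H(12\beta b+2M/n)+6\beta^2(J_0+\Sigma).$$

As $6\beta^2\le1/2$ and $1/n\le\beta^2$, the lemma follows from (4) with

$$Z=24H\beta b+16\beta^2HM+2He^{-\ell}.\qquad∎$$

## Appendix IV. Omitted Proofs

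### A. Proof of Lemma 2

We may take $n$ to be an integer. Apply (4) with $L=\lfloor n/2\rfloor\ge3n/8$. Since $|\delta_i|\le2H$, Lemma 4 gives $|\xi|\le4H/n$ along the walk. Also $\gamma^L\le e^{-L/H}\le H/(eL)\le H/n$. Thus $\|U^\pi-\hat Q^\pi\|_\infty\le6H^2/n$ for every $\pi$, and the bound survives maximization over $\pi$. ∎

### B. Proof of Lemma 3

We fix the value at one pair, a device from [10], [11]. Modify the empirical MDP so that taking $y$ ends the process with payoff $u$. Its optimal table is 1-Lipschitz in $u$ and does not depend on the cards of $y$. It equals $\hat Q(\mathcal D)$ at $\hat u=\hat Q(\mathcal D)(y)$, and it equals $\hat Q(\mathcal D-i)$ at $u_i=\hat Q(\mathcal D-i)(y)$. So it suffices to bound $\sum_i|u_i-\hat u|$.

Put $\psi_i(u)=\max_\pi(R_i^\pi-g_i^\pi u)$, which is convex and decreasing. The Bellman equations at $y$ are

$$\sum_j\psi_j(\hat u)=0,\qquad\sum_{j\ne i}\psi_j(u_i)=0.$$

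Let $g_i(u)$ be the coefficient $g_i^\pi$ of a maximizing policy, and let $G(u)=\sum_ig_i(u)\ge2$. By (3), $|\psi_i(u)|\le2Hg_i(u)$ for $|u|\le H$. To the left of $u$, the slopes of $\psi_i$ are at most $-g_i(u)$.

Let $u^+=\max_iu_i$. If $u_i>\hat u$, then

$$G(u^+)(u_i-\hat u)\le\sum_j\big(\psi_j(\hat u)-\psi_j(u_i)\big)=-\psi_i(u_i)\le-\psi_i(u^+)\le2Hg_i(u^+).$$

These terms contribute at most $2H$ in total. If $u_i<\hat u$, then

$$\tfrac12G(\hat u)(\hat u-u_i)\le\sum_{j\ne i}\big(\psi_j(u_i)-\psi_j(\hat u)\big)=\psi_i(\hat u)\le2Hg_i(\hat u).$$

These terms contribute at most $4H$. ∎

### C. Proof of Theorem 2

Put $n=kd_{\min}/6$. The claim is trivial if $n<4H$, so assume otherwise. By Chernoff's bound, every pair has at least $n$ cards at time $\lfloor k/2\rfloor$, except with probability $|\mathcal X|e^{-kd_{\min}/24}$. The exceptional schedules give the last term of the theorem. Condition on any other schedule.

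Write $\hat Q_j=\hat Q(\mathcal D_j)$. For $j>k/2$, exchangeability and Lemma 3 give $\mathbb E\|\hat Q_j-\hat Q_{j-1}\|_\infty\le6H/n$. Contraction gives

$$\|Q_j-\hat Q_j\|_\infty\le(1-\alpha/H)\big(\|Q_{j-1}-\hat Q_{j-1}\|_\infty+\|\hat Q_j-\hat Q_{j-1}\|_\infty\big).$$

Therefore

$$\mathbb E\|Q_k-\hat Q_k\|_\infty\le2He^{-\alpha n/H}+\frac{6H^2}{\alpha n}\le\frac{7H^2}{\alpha n}.$$

Combining this with Lemma 2 and Theorem 1 leaves a remainder of at most $13H^2/(\alpha n)$. ∎

### D. Proof of Theorem 3 and Corollary 1

Put $L=\lceil H\ell/\alpha\rceil$ and $K=k'-L$. For large $C$ we have $K\ge\max(k,k'/2)$.

Except with probability $|\mathcal X|e^{-Kd_{\min}/8}\le\epsilon/(4H)$, the schedule satisfies $n=\min_yN_K(y)\ge k_0d_{\min}/4$. Condition on such a schedule. Then $\theta:=H\ell\beta\le\sqrt{8/C}$, and (5) holds. Lemma 6 gives

$$H\beta b\le17\theta\bar\epsilon.\tag{10}$$

*Step 1: the empirical solution.* Write $\hat Q=\hat Q(\mathcal D_K)$ and $\tilde Q=\hat Q-Q^*$. Lemma 7, applied to an empirically optimal policy, gives $(1+12\beta^2)\tilde Q(x)\le X+Z$ for all $x$. Hence

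$$\mathbb E\|\tilde Q_+\|_\infty\le\mathbb EX+\mathbb EZ.$$

Lemma 7 for $\pi^*$, together with Lemma 1, gives $(1-12\beta^2)\,\mathbb E[\hat Q^{\pi^*}(x)-Q^*(x)]\ge-\mathbb EZ$. Since $\hat Q\ge\hat Q^{\pi^*}$, we get $\mathbb E\tilde Q(x)\ge-2\mathbb EZ$. Thus

$$\mathbb E|\tilde Q(x)|\le\rho:=2\mathbb EX+4\mathbb EZ.\tag{11}$$

With $\hat V(s)=\max_a\hat Q(s,a)$, we also have

$$\mathbb E|\hat V(s)-V^*(s)|\le\mathbb E\|\tilde Q_+\|_\infty+\mathbb E|\tilde Q(s,\pi^*(s))|\le2\rho.$$

*Step 2: tracking.* For $K<j\le k'$,

$$(\hat T_j\hat Q-\hat Q)(y)=\frac1{N_j(y)}\sum_{K<i\le j:\ x_i=y}\Big(\zeta_i+\gamma(\hat V-V^*)(s_i')-\tilde Q(y)\Big).$$

There are at most $L$ new cards, and they are independent of $\hat Q$. The last two terms therefore contribute at most $3\beta^2\rho$ to the expected $\ell_\infty$ norm.

Split each $\zeta_i$ according to whether $|\zeta_i|\le\tau_y$, and center both parts. By Lemma 5, the first part has variance at most $72N_yb^2$, and the second has mean absolute value at most $24b$. Bound the maximum over $y$ by the Euclidean norm for the first part and by the sum for the second. The total contribution is at most $\sqrt{72}\,\beta b+24\beta^2b\le33\beta b$.

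Now iterate

$$\|Q_j-\hat Q\|_\infty\le(1-\alpha/H)\|Q_{j-1}-\hat Q\|_\infty+\alpha\|\hat T_j\hat Q-\hat Q\|_\infty$$

over these $L$ steps. This gives

$$\mathbb E\|Q_{k'}-\hat Q\|_\infty\le2He^{-\ell}+33H\beta b+3H\beta^2\rho.\tag{12}$$

*Step 3: combining the bounds.* We have $10He^{-\ell}\le\epsilon/100$ and $H\beta^2\le\theta$. By (10)–(12) and Lemma 7,

$$\mathbb E|Q_{k'}(x)-Q^*(x)|\le2\mathbb EX+O(\theta)\bar\epsilon+\frac{\epsilon}{100}\le2\mathbb EX+\frac{\bar\epsilon}4$$

once $C$ is large enough. By Lemma 1 and Jensen's inequality, the average of $\mathbb EX$ over schedules is at most $\epsilon$. The good schedules thus contribute at most $5\epsilon/2$, and the others at most $\epsilon/2$. This proves Theorem 3.

For Corollary 1, use either Theorem 3, or Theorem 2 with the scheme frozen after time $k$. The proof of Theorem 2 uses only the positive part of the scheme's error. In both cases each copy has mean error at most $3\epsilon$ in every entry. By Markov's inequality, it is within $9\epsilon$ with probability at least $2/3$. Hoeffding's inequality and a union bound over entries finish the proof. ∎

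### E. Proof of Theorem 4(a)

Take $\lceil H\rceil+1$ layers, each with $W=2\lceil H\rceil^8$ states. States in the last layer are absorbing and have reward zero. Every other state has two equally likely outcomes:

- it stays where it is, with reward $+1$;
- it moves to a uniform state of the next layer, with reward $-1$.

Thus $Q^*=0$. Below, "with high probability" means with probability $1-O(H^{-3})$. All union bounds range over $H^{O(1)}$ events.

*The empirical model is biased.* Put $n'=k'd_{\min}$. With high probability all counts at time $k'$ lie in $[n'/2,2n']$. Condition on such a schedule.

Consider a non-absorbing state $s$ with $N$ cards and empirical self-loop probability $\hat p$. Then

$$\hat Q(s)=\frac{2\hat p-1}{1-\gamma\hat p}+\frac{\gamma(1-\hat p)}{1-\gamma\hat p}\,A_s,\tag{13}$$

where $A_s$ averages $\hat Q$ over the recorded destinations in the next layer. The second term is zero if there are none.

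The variable $u=2\hat p-1$ is symmetric and has variance $1/N$. With $\kappa=1-\gamma/2$, the first term of (13) has mean

$$\mathbb E\frac{\gamma u^2/2}{\kappa^2-\gamma^2u^2/4}\ge\frac\gamma{2N}\ge\frac1{8n'}.$$

The coefficient of $A_s$ has mean at least $1-4/H-\mathbb P(\hat p>3/4)\ge1-5/H$. Given $\hat p$, the destinations are uniform, and the values in the next layer are independent of the cards of $s$. By induction over layers, every state of the first layer satisfies

$$\mathbb E\hat Q(s)\ge\frac1{8n'}\sum_{0\le j<\lceil H\rceil}(1-5/H)^j=\Omega(H/n').$$

To pass to SyncMBQ, put $L=\lceil5H\ln H\rceil$ and write $Q_{k'}=\hat T_{k'}\cdots\hat T_{k'-L+1}Q_{k'-L}$. The walk that represents this expression agrees for $L$ steps with the walk in the final model, unless it meets a state sampled in the last $L$ transitions. Start uniformly in the first layer and average over the cards. Each given state is then visited with probability at most $1/W$. The two mean values therefore differ by at most $2H(L/W+\gamma^L)=O(H^{-4})$. Since $H/n'\ge1/H$, the lower bound follows.

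*Q-learning is accurate.* Put $R=\lceil2\log_2H\rceil$. Use step size $1$ for the first $k/2$ transitions and $\eta=32R/n$ afterwards.

Let $\bar q_t$ be the vector of layer averages of $q_t$. Its conditional mean at the next step is $B_t\bar q_t$. Here $B_t$ is a deterministic nonnegative matrix with row sums $1-\eta_t/(H|\mathcal S|)$, and $\eta_t$ is the current step size. The martingale differences have $\ell_\infty$ norm at most $4H/W$. By Azuma's inequality, with high probability,

$$\|\bar q_t\|_\infty\le He^{-n/(2H)}+O\Big(\frac HW\sqrt{k\ln H}\Big)\le\frac1H\qquad(k/2\le t\le k).\tag{14}$$

With high probability, every absorbing state is updated at least $n/4$ times in the first half. Its entry then stays at most $1/H$ in absolute value.

Divide the second half into $R$ nearly equal epochs. With high probability, each state is updated at least $n/(8R)$ times in each epoch. An update at a non-absorbing state has the form

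$$q(s)\leftarrow(1-\eta\kappa)q(s)+\eta\Big(\frac\gamma2\bar q^{\rm next}+\chi\Big).$$

Given the schedule, $\chi$ is a martingale difference with $|\chi|\le2(1+\|q\|_\infty)$.

Suppose that an epoch starts with $\|q\|_\infty\le D$. Stop the noise if $\|q\|_\infty$ exceeds $2D+1$. Azuma's inequality bounds all geometrically weighted sums of the stopped noise by $\nu(D+1)$ with high probability, where $\nu=O(\sqrt{\eta\ln H})\le1/4$. By (14), after $j$ updates of $s$ in this epoch,

$$|q(s)|\le(1-\eta/2)^jD+1/H+\nu(D+1).$$

This is at most $2D+1$, so stopping never occurs. At the end of the epoch it is at most $D/2+\nu+1/H$. Starting from $D=H$, the $R$ epochs give

$$\|q_k\|_\infty\le2\nu+3/H=O(\ln H/\sqrt n).$$

The failure events add $O(H^{-2})$ to the expectation. ∎

### F. Proof of Theorem 4(b)

There is one action. Put $W=n^6$. The state $s_0$ has reward zero and moves to a uniform state among $y_1,\dots,y_W$. The state $y_j$ has reward one and stays where it is with probability $\gamma$. Otherwise it moves to its own absorbing state, which has reward zero. Let $d(s_0)=1/2$, and give every other state probability $1/(4W)$. Thus $k=4Wn$.

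*The scheme.* In the first half, update all states except $s_0$ with step size one. In the second half, freeze them and average the targets at $s_0$.

The expected table follows a linear contraction, so each $q_{k/2}(y_j)$ has bias at most $2He^{-n/(2H)}$. Changing one transition changes $W^{-1}\sum_jq_{k/2}(y_j)$ by at most $4H/W$. By the Efron–Stein inequality, this average has standard deviation at most $4H\sqrt k/W=O(H/n^2)$. Averaging the targets at $s_0$ adds a mean error of $O(H/\sqrt k)$. This proves the first bound with $x=s_0$.

*SyncMBQ.* With probability $1-O(n^{-3})$, neither $y_j$ nor its absorbing state is sampled in the last $n^3$ steps. By symmetry and contraction,

$$\mathbb EQ_k(s_0)=\gamma\,\mathbb E\frac{\mathbf 1\{N\ge1\}}{1-\gamma\hat p}+O(H/n^3),$$

where $N$ and $\hat p$ are the count and the empirical self-loop probability of $y_1$. Given $N\ge1$, the Cauchy–Schwarz inequality gives

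$$\mathbb E\frac1{1-\gamma\hat p}-\frac1{1-\gamma^2}=\frac{\gamma^2}{(1-\gamma^2)^2}\,\mathbb E\frac{(\hat p-\gamma)^2}{1-\gamma\hat p}\ge\frac{\gamma^2\,(\mathbb E|\hat p-\gamma|)^2}{(1-\gamma^2)^3}.$$

A binomial variable with variance $v\ge1$ has fourth central moment at most $4v^2$. Its mean absolute deviation is therefore at least $\sqrt v/2$. So the right side is at least $\gamma^3H^2/(32N)$ when $N\in[n/2,2n]$, an event of probability at least $1/2$.

Finally, $\mathbb P(N=0)\le e^{-n}$ and $Q^*(s_0)=\gamma/(1-\gamma^2)$. Hence $\mathbb EQ_k(s_0)-Q^*(s_0)=\Omega(H^2/n)$. ∎
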